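# Oblique Forests on Faint Gaussian Textures: A Low-Degree Law for Every Projection Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Oblique forests split on projections drawn from a dictionary, and better dictionaries have been proposed as a way to approach convolutional networks (ConvNets) on tasks such as texture recognition. We study what any dictionary can gain when images with $p$ pixels are Gaussian with covariance $I+A$, where $\|A\|<1$. For every oblique tree with at most $N$ leaves and values in $[-1,1]$, and every $d$, we prove that the mean output is within $(C\|A\|\log N)^d$ of a polynomial in $A$ of degree less than $d$. The bound involves neither the dimension nor the depth, and the factor $\log N$ is optimal. The proof extends the dilation form of Nazarov's inequality to derivatives of all orders.

Now let the textures be faint, $\|A\|\le\delta=p^{-\alpha}$, and let trees have at most $\exp(\delta^{-1/2})$ leaves. If an oblique tree has advantage $\varepsilon\ge e^{-p}$ over guessing, then a shallow axis-aligned tree has advantage $(\varepsilon/2)^{O(1)}$. Suppose further that the label is a function of binary texture parameters that can be estimated from one image. A majority vote of $B$ trees with error at most $1/(4B)$ on every texture then needs $4B$ to be at least a fixed power of the label's cost as a polynomial threshold function. Axis-aligned votes reach error $e^{-c/\delta}$ at a size polynomial in that cost. Finally, we give a task solved by a ConvNet with a constant number of weights on which every oblique tree with at most $\exp(cp^{1/6})$ leaves has advantage at most $\exp(-cp^{1/6})$.

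## 1 Introduction

Random forests [1] perform very well on tabular data but usually trail ConvNets on images and time series. One response is to enrich their splits. Sporf [2] replaces single features by sparse random projections. Manifold Oblique Random Forests (Morf), due to Li et al. [3], draw projections from a dictionary of local patches. Li et al. prove consistency under regularity conditions and report clear empirical gains. They suggest that other dictionaries could quantify texture better, and that the same projections could be used in boosting.

This raises a question about the whole approach: how much can be gained by choosing the dictionary? Li et al. observe that the leaves of an oblique tree are convex polyhedra, whatever the dictionary. We show that this fact alone answers the question, up to polynomial factors and in the two senses below, for faint Gaussian textures.

Our main result concerns a Gaussian image whose covariance is close to the identity. In expectation, a tree with $N$ leaves and bounded values can be replaced by the low-degree part of its Hermite expansion. The error decreases geometrically in the degree as soon as the covariance is within $c/\log N$ of the identity (Theorem 1). This holds however the tree was trained. For covariances within $\delta=p^{-\alpha}$ of the identity and trees with at most $\exp(\delta^{-1/2})$ leaves, we draw two conclusions.

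1. As weak learners, oblique trees are at most polynomially better than shallow axis-aligned trees, for all advantages above $e^{-p}$ (Theorem 2).
2. For labels determined by binary texture parameters that can be estimated from one image, the size of an accurate majority vote is governed by the label's cost as a perceptron in the sense of Minsky and Papert (Theorem 3). Here a vote of $B$ trees is *accurate* if its error on every texture is at most $1/(4B)$.

The classical limitations of perceptrons thereby become limitations of oblique forests, on tasks that a ConvNet solves with one pair of filters and a few pooling layers. Our lower bounds concern probability estimates, weak learning, logistic loss and accurate votes. They do not rule out a vote of many trees reaching a small constant error rate.

## 2 Background and Related Work

Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\gamma$ is the standard Gaussian measure on $\mathbb R^p$. The positive constants $c,C$ may change from line to line.

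### 2.1 Classification

Let $(X,Y)\in\mathbb R^p\times\{-1,1\}$. The advantage, or *edge*, of a score $f:\mathbb R^p\to[-1,1]$ is $\mathbb E[Yf(X)]$. A classifier with edge $\varepsilon$ has error $(1-\varepsilon)/2$.

### 2.2 Oblique Forests

An *oblique tree* routes $x$ through tests $a^{\mathsf T}x<\theta$ and returns a value in $[-1,1]$ stored at the leaf. We allow all vectors $a$, so every dictionary is covered. The tree is *axis-aligned* if each $a$ is a standard basis vector. A tree grown on $n$ observations, with no empty leaf, has at most $n$ leaves.

A *forest* is an average $f$ of $B$ trees. It is a *majority vote* if all leaf values are $\pm1$ and it predicts the sign of $f$, with ties counted as errors. If a majority vote has error $\epsilon\le 1/(4B)$, then

$$\mathbb E[Yf(X)]\ \ge\ \frac{1-\epsilon}{B}-\epsilon\ \ge\ \frac1{2B}.\tag{1}$$

This is the discriminator argument of Hajnal et al. [4].

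### 2.3 Perceptrons

The *threshold degree* of $g:\{-1,1\}^m\to\{-1,1\}$ is the least degree of a polynomial $P$ with $gP>0$ everywhere. We use three known facts.

- **(F1)** If $g$ has threshold degree at least $d$, then some distribution of $z$ satisfies $\mathbb E[g(z)P(z)]=0$ for all $P$ of degree less than $d$. This is linear programming duality.
- **(F2)** Arrange the variables in $q$ rows of length $4q^2$. The function that equals $1$ exactly when every row contains a $1$ has threshold degree at least $q$ [5].
- **(F3)** The conjunction of two majorities, on disjoint sets of $m/2$ variables with $m/2$ odd, has threshold degree $\Omega(\log m)$ [6]. It is the sign of a polynomial of degree $O(\log m)$ whose values on the cube are nonzero integers of magnitude $m^{O(\log m)}$ [7].

### 2.4 Earlier Bounds

Lower bounds for single trees appear in [8, 9]. Depth separation for neural networks [10, 11] applies to sums of ridge functions, and so to forests of oblique stumps. A leaf of a deep tree, however, can have as many facets as the tree has splits. Such leaves cannot be ignored, because greedy splitting need not be balanced [12].

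Nazarov showed that a polyhedron with $N$ facets has Gaussian surface area $O(\sqrt{\log N})$; see [13]. De, Nadimpalli and Servedio [14] proved a related bound of $O(\log N)$ on the derivative of its Gaussian measure under dilation, and used it to show that polytopes approximating a ball need many facets. Vijaykumar [15] gives a corresponding scale-free bound on the density of a Gaussian maximum.

These are first-order estimates. In our setting they yield edges of size $1/\mathrm{poly}(p)$, which a vote of polynomially many trees can amplify. Higher derivatives of smoothed rectangle indicators are used in high-dimensional central limit theorems [16, 17]. We need all derivatives of the exact measure of an arbitrary polyhedron, and we know of no earlier dimension-free bound of this kind.

Deducing small correlation from large threshold degree follows the pattern of Sherstov's work in communication complexity [18]. Hermite truncation is the basis of the low-degree method [19].

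## 3 Methods

### 3.1 Gaussian Textures

Gaussian random fields are a standard model of fine texture [20]. Here a *texture* is a distribution $\mathcal N(0,I+A)$ on $\mathbb R^p$, with $A$ symmetric and $\|A\|<1$. We write $\mathbb E_A$ for its expectation. We consider two kinds of problems.

In a *mixture problem*, the two classes are equally likely and each is an arbitrary mixture of textures.

In a *binary task*, the textures are

$$A(z)=\delta\sum_{j=1}^m z_jA_j,\qquad z\in\{-1,1\}^m,$$

for given symmetric matrices $A_j$. The label is $g(z)$, where $g$ is a nonconstant $\pm1$-valued function on a subset $\mathcal Z$ of the cube.

**Assumptions**

1. *The textures are faint.* We have $\delta=p^{-\alpha}$ for a fixed $\alpha\in(0,1/2)$, and every texture satisfies $\|A\|\le\delta$. For a binary task this is required for all $z\in\{-1,1\}^m$.
2. *The parameters of a binary task can be estimated from one image.* There are symmetric matrices $W_j$ with $\operatorname{tr}(W_jA_k)=\mathbb I[j=k]$ and $\|W_j\|_F\le\delta^3$.

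Assumption 2 is used only to construct forests. No lower bound needs it.

### 3.2 An Example and Its ConvNet

Divide an image into $m$ congruent rectangular tiles, each with $b=p/m$ pixels and width at least two. Let $A_j$ be one half of the adjacency matrix of horizontal neighbors in tile $j$. Then $\|A(z)\|\le\delta$. Every pixel is standard normal, and horizontal neighbors in tile $j$ have correlation $\delta z_j/2$. Since $\|A_j\|_F^2\ge b/4$, Assumption 2 holds with $W_j=A_j/\|A_j\|_F^2$ whenever $b\ge4\delta^{-6}$.

A small ConvNet recovers $z$. The two filters $\pm(1,1)$, followed by ReLUs and a sum, compute $|x_i+x_{i'}|$ for neighbors $i,i'$. Let $u_j$ be the average of these values within tile $j$. Its mean is

$$\frac{2}{\sqrt\pi}\sqrt{1+\delta z_j/2},$$

which differs from $2/\sqrt\pi$ by at least $\delta/4$, in the direction of $z_j$. Also, $u_j$ is a $(4/\sqrt b)$-Lipschitz function of $x$. By Gaussian concentration, clipping $(8/\delta)(u_j-2/\sqrt\pi)$ to $[-1,1]$ returns $z_j$ for every $j$, except with probability at most

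$$2m\exp(-c\delta^2b).\tag{2}$$

The number of weights does not depend on $p$.

## 4 Theoretical Results

Full proofs are in Appendix A.

### 4.1 The Low-Degree Law

For $h\in L^2(\gamma)$, let $h_j$ be its projection onto the Hermite polynomials of total degree $j$. Put $H_k(A)=\mathbb E_A[h_{2k}(X)]$. This is a homogeneous polynomial of degree $k$ in the entries of $A$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $h$ be an oblique tree on $\mathbb R^p$ with at most $N$ leaves, where $N\ge3$. For every symmetric $A$ with $\|A\|<1$ and every $d\ge1$,*

$$|H_d(A)|\le(C\|A\|\log N)^d,\qquad \Big|\mathbb E_A[h(X)]-\sum_{k<d}H_k(A)\Big|\le(C\|A\|\log N)^d.$$

By linearity, the same bounds hold for a forest with any number of such trees. An affine change of input turns a tree into a tree. The bounds therefore also hold for the function $x\mapsto\mathbb E\,h(U+Mx)$, where $M$ is any matrix and $U$ is any random background image independent of the texture.

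The factor $\log N$ is optimal, already for $d=1$. Let $p\ge N-1$, and let $h=1$ if the first $N-1$ pixels are all below $\theta$, and $h=-1$ otherwise. Choose $\theta$ so that $\mathbb E_0[h]=0$. With $\Phi$ the standard normal distribution function,

$$|H_1(I)|=(N-1)\,\theta\,\Phi'(\theta)\,\Phi(\theta)^{N-2}\asymp\log N.$$

The proof of Theorem 1 dissects a slightly dilated leaf into pieces indexed by chains of faces. The Gaussian mass of each piece is an entire function of the dilation. A chain with $k$ steps contributes only from order $k$ on, and a tree has at most $N^{k+1}$ such chains. Since the pieces are disjoint, this count enters only through its logarithm.

The case $d=1$ already limits posterior estimation. With balanced classes the constant $H_0$ has no edge, so a forest has edge at most $C\delta\log N$. Since $(Y-f)^2\ge1-2Yf$, we obtain the following.

**Corollary 1.** *In a mixture problem satisfying Assumption 1, every forest $f$ whose trees have at most $n$ leaves, $n\ge3$, satisfies*

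$$\mathbb E[(Y-f(X))^2]\ge1-C\delta\log n.$$

The constant score $0$ has risk $1$. Any fixed improvement on it therefore requires $\exp(\Omega(1/\delta))$ training images, regardless of the number of trees.

### 4.2 Weak Learners

In the next two theorems, the constants depend only on $\alpha$, and $p$ is sufficiently large in terms of $\alpha$.

**Theorem 2.** *Consider a mixture problem satisfying Assumption 1. Suppose that an oblique tree with at most $\exp(\delta^{-1/2})$ leaves has edge $\varepsilon\ge e^{-p}$. Then some axis-aligned tree of depth at most $C\log(2/\varepsilon)/\log p$ has edge at least $(\varepsilon/2)^C$.*

For example, if any dictionary gives a tree of polynomial size an inverse polynomial edge, then an axis-aligned tree of constant depth also has an inverse polynomial edge.

### 4.3 Forest Size

Define the *perceptron cost* of a binary task by

$$\kappa(g)=\min\Big\{\frac{p^{\deg P}}{\mu}\ :\ |P|\le1\text{ on }\{-1,1\}^m,\quad gP\ge\mu>0\text{ on }\mathcal Z\Big\}.$$

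Since $g$ is nonconstant, $\kappa(g)\ge p$.

**Theorem 3.** *Consider a binary task satisfying Assumption 1.*

*(i) Let $f$ be an oblique forest whose trees each have at most $\exp(\delta^{-1/2})$ leaves. If $g(z)\,\mathbb E_{A(z)}[f]\ge\mu>0$ for all $z\in\mathcal Z$, then $\kappa(g)\le(2/\mu)^C$. In particular, if a majority vote of $B$ such trees has error at most $1/(4B)$ for every $z\in\mathcal Z$, then $4B\ge\kappa(g)^c$.*

*(ii) If Assumption 2 also holds, then some axis-aligned majority vote with at most $\kappa(g)^C$ leaves in total has error at most $e^{-c/\delta}$ for every $z\in\mathcal Z$.*

Under both assumptions, an accurate oblique vote as in (i) can thus be replaced by an axis-aligned vote with at most $(4B)^C$ leaves and error at most $e^{-c/\delta}$. If in addition $\kappa(g)\le\exp(\delta^{-1/2})$, then the smallest accurate vote has $\kappa(g)^{\Theta(1)}$ leaves, for every dictionary that contains the standard basis.

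## 5 Three Texture Problems

We apply these results to the tiled images of Section 3.2. In each problem, the ConvNet described there needs at most two further pooling layers, and its error is bounded by (2).

**Problem (A): one texture.** Let $m=1$, $g(z)=z_1$ and $\delta=p^{-\alpha}$, with equally likely classes. The ConvNet has error at most $2\exp(-cp^{1-2\alpha})$. By Corollary 1, the posterior estimate of every oblique forest is asymptotically no better than a constant as long as $\log n=o(p^\alpha)$.

**Problem (B): two regions.** Let $m\asymp p^{1/4}$ with $m/2$ odd, and let $\delta=p^{-1/10}$. The label is $1$ if most tiles in the top half, and also most tiles in the bottom half, have $z_j=1$. The ConvNet averages over each half and takes the minimum. Both assumptions hold, and (F3) gives $\kappa(g)=p^{\Theta(\log p)}$. Theorem 3 yields the following.

**Corollary 2.** *In Problem (B), the smallest majority vote that has error at most $1/(4B)$ on every texture, where $B$ is its number of trees, has $p^{\Theta(\log p)}$ leaves. This holds both for axis-aligned and for arbitrary oblique splits.*

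**Problem (C): a patch in every row.** Use $q$ rows of $4q^2$ tiles, with $b=q^3$ and $\delta=1/q$, so that $p=4q^6$. The label is $1$ if every row contains a tile with $z_j=1$. The ConvNet takes a maximum along each row and then a minimum. For large $q$, its error is at most $e^{-cq}$.

**Corollary 3.** *There is an absolute constant $c>0$ such that, for large $q$, some distribution of $z$ in Problem (C) has balanced classes and gives every oblique tree with at most $e^{cq}$ leaves an edge of at most $e^{-q}$. Under this distribution, for such trees $h^{(1)},\dots,h^{(B)}$:*

*(a) every weighted sum $F=\sum_l w_lh^{(l)}$ with $\sum_l|w_l|\le e^{q/2}$ has logistic risk $\mathbb E\log(1+e^{-YF})\ge\log2-e^{-q/2}$;*

*(b) every majority vote with $B\le e^q/4$ has error greater than $1/(4B)$.*

*Proof.* Take the distribution given by (F1) and (F2). It is balanced because constants have degree less than $q$. For $k<q$, the polynomial $H_k(A(z))$ is uncorrelated with $g$. By Theorem 1, a tree with at most $N$ leaves has edge at most $(Cq^{-1}\log N)^q$ in absolute value. This is at most $e^{-q}$ when $\log N\le q/(eC)$. Part (a) follows from $\log(1+e^{-t})\ge\log2-t/2$, and part (b) follows from (1). ∎

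Part (a) covers gradient boosting with any dictionary, subject to the stated limits on leaves and total weight. By comparison, multiplying the ConvNet's output by $q$ gives logistic risk at most $e^{-cq}$.

## 6 Discussion

On faint Gaussian textures, the choice of dictionary changes the edge of a tree and the size of an accurate vote only polynomially, within the ranges of Theorems 2 and 3. Polynomial gains can be decisive at practical sample sizes, so this agrees with the improvements reported for Morf. The larger gaps in Section 5 have another source. There the forest may use the ConvNet's own filter at every location. What it lacks is a way to pool many rectified responses before making a decision. This suggests allowing split functions that themselves pool nonlinear responses.

Two questions remain open here. The first is the size needed for a majority vote to reach a small constant error rate, where (1) no longer applies. The second is whether Corollary 3(a) holds without a bound on the total weight. In addition, the axis-aligned trees in Theorems 2 and 3 are only shown to exist. We do not claim that greedy training finds them.

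## Appendix A: Proofs

### A.1 Dilating a Polyhedron

Polyhedra may be unbounded. Each carries the Lebesgue measure of its own dimension, with unit mass on a point.

A *flag* of length $k\ge0$ in a polyhedron $K$ is a chain $\sigma=(F_0,\dots,F_k)$ of nonempty faces in which $F_0=K$ and each $F_i$ is a facet of $F_{i-1}$. Let $c_i$ be the point of $F_i$ nearest to the origin. Define

$$w_\sigma=\prod_{i=1}^k\operatorname{dist}(c_{i-1},\operatorname{aff}F_i),\qquad y_\sigma(\lambda)=\sum_{i=0}^k\lambda_ic_i .$$

Here $\lambda$ ranges over the simplex $\Delta_k=\{\lambda\in[0,1]^{k+1}:\sum_i\lambda_i=1\}$, with measure $d\lambda_1\cdots d\lambda_k$.

The following dissection is of the kind used classically to prove that volume is polynomial under Minkowski addition [21].

**Lemma 1.** *For every nonempty polyhedron $K\subset\mathbb R^p$, every $\tau>0$ and every Borel function $f\ge0$,*

$$\int_{(1+\tau)K}f=\sum_\sigma w_\sigma\tau^{k}\int_{\Delta_k}\int_{F_k}f\big(x+\tau y_\sigma(\lambda)\big)\,dx\,d\lambda,$$

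*where the sum is over all flags of $K$, and $k$ is the length of $\sigma$.*

*Proof.* For $0\le s\le\tau$, put

$$K_s=(1+\tau)c_0+(1+s)(K-c_0)=(\tau-s)c_0+(1+s)K.$$

Within its linear span, $K-c_0$ is defined by inequalities $a_F\cdot x\le\ell_F$, one for each facet $F$ of $K$. Here $|a_F|=1$ and $\ell_F=\operatorname{dist}(c_0,\operatorname{aff}F)\ge0$. Hence $K_s$ increases from $K+\tau c_0$ to $(1+\tau)K$, and its facet $(\tau-s)c_0+(1+s)F$ moves outward at speed $\ell_F$.

Every point of $K_\tau\setminus K_0$ lies on a facet of $K_s$ with $\ell_F>0$ for exactly one $s$. For almost every point, that facet is unique. Therefore

$$\int_{(1+\tau)K}f=\int_Kf(x+\tau c_0)\,dx+\sum_F\ell_F\int_0^\tau\int_{(1+s)F}f\big(x+(\tau-s)c_0\big)\,dx\,ds.$$

This identity holds whatever the dimension of $K$. Apply it to each inner integral, and repeat until no facets remain. A flag of length $k$ then contributes $w_\sigma$ times the integral of

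$$f\Big(x+\sum_{i=0}^k(s_i-s_{i+1})c_i\Big)$$

over $x\in F_k$ and $\tau=s_0\ge s_1\ge\dots\ge s_k\ge s_{k+1}=0$. Substitute $\lambda_i=(s_i-s_{i+1})/\tau$. ∎

The next lemma is the main step. As in Nazarov's argument, it uses the fact that disjoint pieces have total Gaussian mass at most one.

**Lemma 2.** *Let $N\ge3$. Consider at most $N$ full-dimensional polyhedra $K_l\subset\mathbb R^p$ with disjoint interiors, each having at most $N$ facets. Each function $\tau\mapsto\gamma((1+\tau)K_l)$, $\tau>-1$, extends to an entire function $G_l$, and*

$$\sum_l|G_l(\tau)|\le4e\qquad\text{for all complex }\tau\text{ with }|\tau|\le r:=\frac1{12e\log N}.$$

*Proof.* Let $\varphi$ be the density of $\gamma$. For real $x,y$ and complex $\tau$, interpret $\varphi(x+\tau y)$ as $\varphi(x)\exp(-\tau\,x\cdot y-\tau^2|y|^2/2)$. For each flag of each $K_l$, the function

$$m_\sigma(\tau)=w_\sigma\tau^k\int_{\Delta_k}\int_{F_k}\varphi\big(x+\tau y_\sigma(\lambda)\big)\,dx\,d\lambda$$

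is entire. Let $G_l$ be the sum of $m_\sigma$ over the finitely many flags of $K_l$. By Lemma 1, $G_l(\tau)=\gamma((1+\tau)K_l)$ for $\tau>0$. The right side equals $(1+\tau)^p\int_{K_l}\varphi((1+\tau)x)\,dx$, which is real analytic on $\tau>-1$. So the identity holds on that whole range.

Set $\beta=1/(3\log N)$ and $\tau_0=\beta/2$. Let $\nu_\sigma$ be the image of the measure

$$w_\sigma\tau_0^k\,\varphi\big(x+\tau_0y_\sigma(\lambda)\big)\,dx\,d\lambda$$

under the map $u=x+\tau_0y_\sigma(\lambda)$. Its total mass is $M_\sigma:=m_\sigma(\tau_0)$. The dilated polyhedra have disjoint interiors, so Lemma 1 gives

$$\sum_\sigma\nu_\sigma\le\gamma,\qquad\sum_\sigma M_\sigma\le1,\tag{3}$$

where the sums run over the flags of all the $K_l$.

Fix a flag, put $R=|c_k|$, and write $y=y_\sigma(\lambda)$. Since $c_i$ is the point of the convex set $F_i$ nearest to the origin, $x\cdot c_i\ge|c_i|^2$ for every $x\in F_i$. The faces are nested, so $|c_i|\le R$ and $c_i\cdot c_j\ge0$ for all $i,j$. For $x\in F_k$ and $u=x+\tau_0y$, it follows that

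$$|y|\le R,\qquad0\le u\cdot y\le\max_iu\cdot c_i,\qquad u\cdot c_k\ge R^2.$$

The last inequality, together with (3) and the Gaussian tail bound, gives

$$M_\sigma\le e^{-R^2/2}.\tag{4}$$

Now let $|\tau|\le\tau_0$ and $\zeta=\tau_0-\tau$, so that $|\zeta|\le\beta$. Then

$$|\varphi(x+\tau y)|=\varphi(u)\,\big|e^{\zeta u\cdot y-\zeta^2|y|^2/2}\big|\le\varphi(u)\exp\Big(\beta\max_iu\cdot c_i+\frac{\beta^2R^2}{2}\Big).$$

By Hölder's inequality and $\nu_\sigma\le\gamma$,

$$\int e^{\beta\max_iu\cdot c_i}\,d\nu_\sigma\le M_\sigma^{1-\beta}\Big(\sum_{i=0}^k\int e^{u\cdot c_i}\,d\gamma\Big)^\beta\le M_\sigma^{1-\beta}(k+1)\,e^{\beta R^2/2}.$$

Combining these two bounds with (4) and $\beta^2\le\beta$ yields

$$|m_\sigma(\tau)|\le(k+1)\,|\tau/\tau_0|^k\,M_\sigma^{1-3\beta}.$$

Every face of every $K_l$ has at most $N$ facets, so there are at most $N^{k+1}$ flags of length $k$. Since $3\beta<1$, Hölder's inequality and (3) give

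$$\sum_{\sigma\text{ of length }k}M_\sigma^{1-3\beta}\le N^{3\beta(k+1)}=e^{k+1}.$$

For $|\tau|\le\tau_0/(2e)=r$, we conclude that

$$\sum_l|G_l(\tau)|\le e\sum_{k\ge0}(k+1)2^{-k}=4e.\qquad∎$$

**Remark.** Let $\xi\in\mathbb R^N$, $N\ge3$, be a centered Gaussian vector with arbitrary covariance, and write $\xi=MZ$ with $Z$ standard Gaussian. Apply Lemma 2 to the polyhedron $\{x:\max_i(Mx)_i\le t\}$. Cauchy's estimate gives, for all $t>0$ and $k\ge1$,

$$\Big|\frac{d^k}{dt^k}\,\mathbb P\big(\max_i\xi_i\le t\big)\Big|\le4e\,k!\,\Big(\frac{12e\log N}{t}\Big)^k.$$

This extends first-order bounds of the type in [14, 15] to every order.

### A.2 Proof of Theorem 1

*Step 1: the Hermite expansion.* The generating function of the Hermite polynomials satisfies

$$\mathbb E_A\exp(t\cdot X-|t|^2/2)=\exp(t^{\mathsf T}At/2).$$

Hence $\mathbb E_A[h_j]=0$ for odd $j$, and $H_k$ is a homogeneous polynomial of degree $k$. For $\|A\|<1$, the density of $\mathcal N(0,I+A)$ with respect to $\gamma$ lies in $L^2(\gamma)$. Therefore

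$$\mathbb E_A[h]=\sum_{k\ge0}H_k(A).\tag{5}$$

*Step 2: one scale parameter.* For any vector $x_0$ and any square matrix $M$, the function $x\mapsto h(x_0+Mx)$ is a tree with at most $N$ leaves. Discard its leaves of measure zero, and let $K_l$ be the closures of the others, with leaf values $v_l$. For standard Gaussian $Z$ and $u>0$,

$$\mathbb E\,h(x_0+\sqrt u\,MZ)=\sum_lv_l\,\gamma(u^{-1/2}K_l).$$

If $u$ is complex and $|u-1|\le r$, then $|u^{-1/2}-1|\le r$. By Lemma 2, this expectation extends analytically to $|u-1|<r$, where it is bounded by $4e$.

*Step 3: an arbitrary direction.* Let $\|A\|\le1$ and $M_\pm=((I\pm A)/2)^{1/2}$. For independent standard Gaussian vectors $Z,Z'$ and $u,v>0$, put

$$G(u,v)=\mathbb E\,h\big(\sqrt u\,M_+Z+\sqrt v\,M_-Z'\big).$$

The argument of $h$ has a nondegenerate covariance, so $G$ is continuous. Moreover, $G(1+s,1-s)=\mathbb E_{sA}[h]$ for $|s|<1$.

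Condition on $Z'$ and apply Step 2. For each real $v>0$, the function $G(\cdot,v)$ extends analytically to $|u-1|<r$ with bound $4e$. The same holds with the variables exchanged. We pass to a joint extension by Bernstein's argument [22].

Let $\rho=r/4$, and let $a_{jk}$, for $j,k\in\mathbb Z$, be the Fourier coefficients of

$$(\omega,\omega')\mapsto G(1+\rho\cos\omega,\ 1+\rho\cos\omega').$$

If $|\operatorname{Im}\omega|\le2$, then $|\cos\omega|\le\cosh2<4$. Shifting the contour in one variable, with the other kept real, gives

$$|a_{jk}|\le4e\cdot e^{-2\max(|j|,|k|)}\le4e\cdot e^{-|j|-|k|}.$$

The function is even in each variable. With $T_j$ the Chebyshev polynomials, we thus have

$$G(1+\rho x,1+\rho y)=\sum_{j,k\in\mathbb Z}a_{jk}T_{|j|}(x)T_{|k|}(y),\qquad x,y\in[-1,1].$$

For complex $x$ with $|x|\le1$, we have $|T_j(x)|\le(1+\sqrt2)^j$, and $1+\sqrt2<e$. The series therefore converges uniformly on the closed unit bidisc, where its sum is bounded by an absolute constant $C_1\ge1$.

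Consequently $s\mapsto\mathbb E_{sA}[h]$ extends analytically to $|s|<\rho$ with bound $C_1$. By (5), its Taylor coefficients are $H_k(A)$. Cauchy's estimate and homogeneity give, for every symmetric $A$,

$$|H_k(A)|\le C_1\big(\|A\|/\rho\big)^k.$$

*Step 4: the remainder.* Let $\|A\|<1$ and $t=\|A\|/\rho$. If $t\le1/2$, the terms of (5) with $k\ge d$ sum to at most $2C_1t^d$ in absolute value. If $t>1/2$, then

$$|\mathbb E_A[h]|+\sum_{k<d}|H_k(A)|\le1+2C_1(2t)^d\le3C_1(2t)^d.$$

Since $1/\rho=48e\log N$ and $d\ge1$, both claims follow. ∎

For the remaining proofs we record a consequence. Suppose that $\|A\|\le\delta$, that $N\le\exp(\delta^{-1/2})$, and that $p$ is large. Then

$$\Big|\mathbb E_A[h]-\sum_{k<d}H_k(A)\Big|\le\delta^{d/3}\qquad\text{for all }d\ge1.\tag{6}$$

### A.3 Proof of Theorem 2

Let $h$ be the given tree. Let $d$ be the least positive integer with $\delta^{d/3}\le\varepsilon/2$, and put $D=2d-2$. By minimality,

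$$p^D\le(2/\varepsilon)^{6/\alpha}\le e^{Cp}.\tag{7}$$

In particular, $D\le p$ for large $p$. Averaging (6) over the two mixtures shows that the polynomial $Q=\sum_{k<d}h_{2k}$ satisfies $\mathbb E[YQ(X)]\ge\varepsilon/2$.

The polynomial $Q$ is a combination of at most $(p+1)^D$ orthonormal Hermite polynomials, with coefficients in $[-1,1]$. The absolute values of the monomial coefficients of each of these sum to at most $D!\le p^D$. So some monomial $X_{i_1}\cdots X_{i_l}$ with $l\le D$ satisfies

$$\big|\mathbb E[YX_{i_1}\cdots X_{i_l}]\big|\ge\frac{\varepsilon}{2}\,p^{-3D}\ge e^{-Cp}.$$

Clip each factor to $[-p,p]$. Under every texture, each coordinate has variance at most $2$. Hence the monomial has second moment at most $(4p)^D\le e^{Cp}$, and clipping occurs with probability at most $2pe^{-p^2/4}$. By Cauchy–Schwarz, clipping changes the expectation by at most $e^{-cp^2}$.

The clipped value of $x$ equals $p\,\mathbb E_\theta\operatorname{sign}(x-\theta)$, where $\theta$ is uniform on $[-p,p]$. Using independent thresholds for the $l$ factors, we find $\theta_1,\dots,\theta_l$ with

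$$\Big|\mathbb E\Big[Y\prod_{j=1}^l\operatorname{sign}(X_{i_j}-\theta_j)\Big]\Big|\ge\frac{\varepsilon}{4}\,p^{-4D}.$$

This product and its negative are axis-aligned trees of depth at most $D$. The claimed bounds on depth and edge follow from (7). ∎

### A.4 Proof of Theorem 3

**Part (i).** Let $d$ be the least positive integer with $\delta^{d/3}\le\mu/2$. By minimality, $p^{d-1}\le(2/\mu)^{3/\alpha}$. Average (6) over the trees. This gives a polynomial $P(z)$ of degree at most $d-1$ that is within $\mu/2$ of $\mathbb E_{A(z)}[f]$ on the whole cube. Thus $|P/2|\le1$ on the cube, and $gP/2\ge\mu/4$ on $\mathcal Z$. It follows that

$$\kappa(g)\le\frac4\mu\Big(\frac2\mu\Big)^{3/\alpha}.$$

For a majority vote, apply (1) to each texture and take $\mu=1/(2B)$.

**Part (ii).** Let $P$ attain $\kappa=\kappa(g)$, with degree $d$ and margin $\mu$. We may take $P$ multilinear:

$$P(z)=\sum_{|S|\le d}\hat P_S\prod_{j\in S}z_j,\qquad|\hat P_S|\le1.$$

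There are at most $(m+1)^d$ terms. Assumption 2 makes the $A_j$ linearly independent, so $m\le p^2$.

*Step 1: estimating $z$ from stumps.* We use the Hanson–Wright inequality [23] in the following form. For standard Gaussian $Z$, symmetric $M\ne0$ and $t\ge\|M\|_F$,

$$\mathbb P\big(|Z^{\mathsf T}MZ-\operatorname{tr}M|>t\big)\le2e^{-ct/\|M\|_F}.$$

Apply it with $M=(I+A(z))^{1/2}W_j(I+A(z))^{1/2}$, which has $\|M\|_F\le2\delta^3$, and with $t=\delta^2/2$. Take a union bound over $j$ and over the coordinates. Outside an event of probability at most $e^{-c/\delta}$, we have $\max_i|X_i|\le p$ and

$$\Big|\frac{X^{\mathsf T}W_jX-\operatorname{tr}W_j}{\delta}-z_j\Big|\le\frac\delta2\qquad\text{for all }j.\tag{8}$$

We construct a vote that is correct whenever these inequalities hold.

With the convention $\operatorname{sign}(0)=1$, define

$$\tilde x_i=\frac1{2p^3}\sum_{l=-p^4}^{p^4}\operatorname{sign}\big(x_i-lp^{-3}\big),\qquad\tilde z_j=\frac{\tilde x^{\mathsf T}W_j\tilde x-\operatorname{tr}W_j}{\delta}.$$

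If $\max_i|x_i|\le p$, then $|\tilde x_i-x_i|\le p^{-3}$ for all $i$. Replacing $x$ by $\tilde x$ then changes each quadratic form by at most $3\delta^3/p$. So (8) implies $|\tilde z_j-z_j|\le\delta$. Each $\tilde z_j$ is a quadratic polynomial in at most $3p^5$ axis-aligned stumps, and the absolute values of its coefficients sum to at most $p^4$.

*Step 2: making $P$ insensitive to the estimation error.* We use the expansion behind Sherstov's robust polynomials [24]. Put $e_j=1-\tilde z_j^2$. Then $|e_j|\le3\delta$ and $z_j=\tilde z_j(1-e_j)^{-1/2}$.

For $|S|\le d$, the power series of $\prod_{j\in S}(1-e_j)^{-1/2}$ has nonnegative coefficients. Its value is at most $2^{d/2}$ when every variable equals $1/2$. Hence, at our values of $e_j$, its terms of total degree above $k$ sum to at most $2^{d/2}(6\delta)^k$ in absolute value. The coefficients of the remaining terms sum to at most $2^{d+k}$.

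Substitute these truncated series into $P$. The result is a polynomial $Q(\tilde z)$ of degree at most $d+2k$ such that

$$|Q(\tilde z)-P(z)|\le(2m+2)^d(6\delta)^k.$$

Choose the least $k$ for which the right side is at most $\mu/2$. Then $g(z)Q(\tilde z)\ge\mu/2$. Since $m\le p^2$, $6\delta\le p^{-\alpha/2}$ and $\kappa=p^d/\mu\ge p$, we also have $p^{d+k}\le\kappa^C$.

*Step 3: forming the vote.* Expand $Q(\tilde z)$ as a polynomial in the stumps. It has degree at most $2(d+2k)$. Its number $L$ of monomials and the sum of the absolute values of its coefficients are both at most $p^{C(d+k)}$.

Multiply this polynomial by $2L/\mu$ and round each coefficient to the nearest integer. Before rounding, its value times $g(z)$ is at least $L$. Rounding changes the value by at most $L/2$, so the sign remains correct.

Each monomial, with the sign of its coefficient, is an axis-aligned tree with values $\pm1$ and at most $4^{d+2k}$ leaves. Repeat it as many times as the absolute value of its integer coefficient. The resulting majority vote is correct outside the exceptional event of Step 1, and it has at most $p^{C(d+k)}/\mu\le\kappa^C$ leaves. ∎
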